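\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\Le}{\leqslant}
\newcommand{\Ge}{\geqslant}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\ESS}{\mathrm{ESS}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Worst-Case Error Propagation in Staged Boltzmann Generators\\ via Composed Lorenz Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
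\maketitle

\begin{abstract}
A staged Boltzmann generator moves $N$ particles through $K$ normalizing flows, each followed by reweighting, multinomial resampling and Markov rejuvenation. Feng, Lai, Qi and Ye bound its error through the suprema of the stage weights, and report in practice a factor $F$ built from the stage effective sample sizes (ESS). We find the best bound that the laws of the stage weights can give. Fix flows with positive weights, and take the mean absolute error in the worst case over invariant rejuvenation kernels and $[0,1]$-valued observables. Up to absolute constants, this error is the root of one scalar equation built from the composed Lorenz curves of the weights. The result holds for every such generator, every $K$ and every $N$, with no moment assumption. For any weight laws and any fixed number of Metropolis-adjusted Langevin steps, the lower bound is also attained on a suitable one-dimensional Rastrigin target. We deduce the optimal propagation factor and the worst-case value of each per-stage diagnostic. An exact ESS of at least $0.4$ at every stage guarantees an error of order $N^{-2^{-K}}$ and no better. A generator with $F\Le e^{11/K}$ can need doubly exponentially many particles. For fixed $K$, a bound on each stage's KLXX training loss, with exact target samples in all its terms, guarantees only the reciprocal of the $K$-fold iterated logarithm of $N$.
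\end{abstract}

\section{Introduction}
\label{sec: intro}

Drawing samples from a multimodal distribution $\pi\propto\exp(-U)$ on $\mathbb R^d$ is hard for local Markov chains, which rarely cross the barriers of $U$. Boltzmann generators \citep{noe2019} learn a transport map from a simple source $\pi_0$ and correct its output by importance weights. When one map is not enough, the transport is split along intermediate distributions $\pi_0,\pi_1,\dots,\pi_K=\pi$, and the sampler becomes a sequential Monte Carlo (SMC) method with one flow per stage \citep{arbel2021,matthews2022,feng2026}. Stage $k$ has a map $G_k$, a pushforward distribution $\nu_k=(G_k^{-1})_\#\pi_{k-1}$, a weight $w_k=\pi_k/\nu_k$, and a rejuvenation kernel $Q_k$ that leaves $\pi_k$ invariant.

\citet{feng2026} train each map with a loss called KLXX, and accept a stage when its effective sample size (ESS) passes a gate, by default $0.4$. Their error analysis asks only invariance of the kernels. This suits the problem, since a kernel that mixed quickly on the target would make the generator unnecessary. Write $\mu\av\varphi=\int\varphi\D\mu$, and let $\pi_K^N$ be the empirical measure of the $N$ output particles. Their Theorem~2 states that, for bounded weights and a bounded observable $\varphi$ with oscillation $\osc(\varphi)$,
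\begin{equation}
	\bigl\|\pi_K^N\av\varphi-\pi_K\av\varphi\bigr\|_2\Le\frac{\osc(\varphi)}{2}\frac{F_\Sigma}{\sqrt N},
	\qquad
	F_\Sigma=\sum_{k=0}^K\prod_{j=k+1}^K3\|w_j\|_\infty .
	\label{eq: known}
\end{equation}
A supremum can be huge or infinite at a well-trained stage. Their experiments therefore report the sample version of another \emph{propagation factor},
\begin{equation}
	F=\prod_{k=1}^K\ESS(w_k)^{-1/2},\qquad \ESS(w_k)=1/\nu_k\av{w_k^2},
	\label{eq: F}
\end{equation}
and they point out that $F$ does not bound the constant in \eqref{eq: known}.

This leaves two questions. How far can \eqref{eq: known} be improved without assuming that the kernels mix? And what do the ESS gate, the factor $F$ and the training loss guarantee about the output? We answer both by computing the worst-case error up to absolute constants. The contributions are the following.

\begin{enumerate}
	\setlength{\itemsep}{0pt}
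	\item From the laws of the stage weights we construct a number $\eps_N$. For every generator with positive weights and every $N$, the mean absolute error, maximized over invariant kernels and $[0,1]$-valued observables, lies between $c\,\eps_N$ and $42\,\eps_N$ (Theorem~\ref{thm: main}). The constant $c>0$ is absolute, and the weights may have infinite variance.
	\item The lower bound also holds with the usual kernel. Any weight laws are realized with a Gaussian source, linear interpolation of the potentials and a one-dimensional Rastrigin target. When its wells are dense and deep enough, a fixed number of steps of the Metropolis-adjusted Langevin algorithm (MALA) leaves an error of at least $c\,\eps_N$, whatever the step sizes (Theorem~\ref{thm: mala}).
	\item We identify the optimal replacement $F_\star$ for $F_\Sigma$ in \eqref{eq: known}, up to absolute constants. It satisfies $F\Le F_\star\Le\sqrt{F_\Sigma}$. The rate $N^{-1/2}$ holds uniformly over kernels and observables exactly when $F_\star<\infty$ (Theorem~\ref{thm: factor}).
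	\item We show how little the per-stage diagnostics guarantee in the worst case. The sample size needed under the ESS gate is doubly exponential in $K$, and it remains so when $F$ is close to one. Under a bound on the KLXX loss with exact target samples, the optimal rate is an iterated logarithm (Theorems~\ref{thm: gate}--\ref{thm: loss}).
\end{enumerate}

Section~\ref{sec: construction} builds $\eps_N$ and discusses earlier work. Section~\ref{sec: analysis} states the matching bounds, Section~\ref{sec: diagnostics} applies them to the diagnostics, and Section~\ref{sec: conclusions} concludes. The proofs are in Appendices~\ref{app: upper}--\ref{app: diagnostics}.

\section{Construction of the propagation profile}
\label{sec: construction}

\subsection{One Lorenz curve per stage}
\label{subsec: profile}

A \emph{generator} consists of positive probability densities $\pi_0,\dots,\pi_K$ on $\mathbb R^d$ and invertible measurable maps $G_1,\dots,G_K$ for which each $\nu_k$ has a positive density. The maps are held fixed. We study the inference scheme of \citet{feng2026}. It draws $X_0^1,\dots,X_0^N$ independently from $\pi_0$. At stage $k$ it sets $Y_k^i=G_k^{-1}(X_{k-1}^i)$ and $W_k^i=w_k(Y_k^i)$, and draws $X_k^1,\dots,X_k^N$ independently from
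\begin{equation*}
	\sum_{j=1}^N\frac{W_k^j}{\sum_lW_k^l}\,Q_k(Y_k^j,\cdot).
\end{equation*}
With $\pi_k^N=N^{-1}\sum_i\delta_{X_k^i}$, the \emph{worst-case error} of the generator is
\begin{equation}
	\mathcal E_N:=\sup_{Q_1,\dots,Q_K}\ \sup_{0\Le\varphi\Le1}\ \E\bigl|\pi_K^N\av\varphi-\pi_K\av\varphi\bigr|,
	\label{eq: error}
\end{equation}
where each $Q_k$ ranges over the Markov kernels with $\pi_kQ_k=\pi_k$.

Let $w_k^*:(0,1)\to(0,\infty)$ be the nonincreasing right-continuous function whose law under Lebesgue measure is the law of $w_k$ under $\nu_k$. The \emph{Lorenz curve} of stage $k$, taken with the largest weights first, is
\begin{equation}
	L_k(p):=\int_0^pw_k^*(x)\D x=\sup\bigl\{\pi_k\av g:\ 0\Le g\Le1,\ \nu_k\av g\Le p\bigr\}.
	\label{eq: lorenz}
\end{equation}
It is the largest target mass that a fraction $p$ of the pushforward can carry. It is a concave increasing bijection of $[0,1]$, so $L_k(p)\Ge p$. We compose the curves of the stages after $k$,
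\begin{equation*}
	\Phi_k:=L_K\circ\cdots\circ L_{k+1},\qquad p_k:=\Phi_k^{-1},
\end{equation*}
with $\Phi_K$ the identity. Thus $p_k(u)$ is the least mass at stage $k$ that can grow into mass $u$ at the end.

\begin{definition}
The \emph{propagation profile} is the function $H=\sum_{k=0}^KH_k$ on $(0,1)$, where
\begin{equation}
	H_k(u):=\prod_{j=k+1}^Kw_j^*\bigl(p_{j-1}(u)\bigr)=\Phi_k'\bigl(p_k(u)\bigr)
	\label{eq: profile}
\end{equation}
and $\Phi_k'$ is the right derivative. Put $I(a):=\int_a^1H(u)\D u$. The \emph{error level} $\eps_N\in(0,1)$ is the solution of
\begin{equation}
	I(\eps_N)=N\eps_N^2 .
	\label{eq: level}
\end{equation}
\end{definition}

Since $\Phi_k$ is concave, $H_k$ is nonincreasing and
\begin{equation}
	1-u\Le H_k(u)\Le u/p_k(u).
	\label{eq: H-bounds}
\end{equation}
Hence $I$ is finite, continuous and decreasing on $(0,1]$ with $I(1)=0$, and \eqref{eq: level} has exactly one solution. The equation balances two errors. The part of the target that is hardest to reach, of mass $a$, may be lost. The rest is sampled with a variance of order $I(a)/N$.

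All our lower bounds come from one particle system on $(0,1)$, the \emph{rank system}. It starts from $N$ independent uniform points. At stage $k$, a particle at $p$ receives the weight $w_k^*(p)$ and moves to $L_k(p)$, and the particles are then resampled. This is the inference scheme with uniform $\pi_k$, maps $G_k^{-1}=L_k$ and identity kernels. It has the given weight laws, and every stage favors the same particles. An output particle in $(0,u)$ descends from a source particle in $(0,p_0(u))$, so
\begin{equation}
	\Prob\bigl(\text{no output particle lies in }(0,u)\bigr)\Ge1-Np_0(u).
	\label{eq: missing}
\end{equation}

\subsection{Comparison to related works}

For a single importance sampling step, the required sample size is governed by the second moment of the weight \citep{agapiou2017} or, for heavier tails, by the Kullback--Leibler (KL) divergence \citep{chatterjee2018}. The latter proof truncates the weight, a device also used as an estimator by \citet{ionides2008}. We truncate as well. With many stages the levels must be chosen jointly, and one must control the effect of the discarded mass on later resampling steps.

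The classical theory of SMC gives central limit theorems and finite-$N$ bounds through the Feynman--Kac semigroup \citep{delmoral2004,chopin2004,cerou2011}. The unnormalized measure and its martingale structure, which we use throughout, come from this theory. \citet{schweizer2012} bounds the variance by a leading term plus a small multiple of itself, and we borrow that idea in Lemma~\ref{lem: clip}. These arguments go through the variance of the normalizing constant estimate, which in our setting can be infinite even when every stage passes the ESS gate. \citet{golowich2026} note a related limitation of variance arguments, and analyze SMC under $\chi^2$-closeness and coverage conditions instead.

The closest results under an ESS condition are those of \citet{marion2025} and \citet{lefay2026}. If every stage ESS is at least $\tau$ and the kernels are run until they mix, then $O(\max\{\tau^{-1},\eps^{-2}\}\log(2K))$ particles give error $\eps$ with constant probability. \citet{lefay2026} also give an asymptotic lower bound for waste-free SMC, by aligning the weights with the slowest mode of the kernels. For multimodal targets, \citet{mathews2024} need mixing only within modes, at a cost that depends on the smallest mass of a mode along the path. A mode that is rare at an earlier stage is a known obstacle to tempering \citep{woodard2009}. The function $p_0$ says exactly how rare such a mode can be, given the weight laws.

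Composing the curves \eqref{eq: lorenz} along a chain of distributions is the group privacy argument of \citet{dong2022}, who also treat the Gaussian case used in Section~\ref{subsec: factor}. The loss of exponent when R\'enyi bounds are chained appears in \citet{mironov2017}. The new point here is that the composed curves determine the error of the interacting particle system from both sides. We know of no earlier matching finite-$N$ bounds for this scheme without moment or mixing assumptions. Table~\ref{tab: related} summarizes the comparison.

\begin{table}[htb]
\centering
{\small
\begin{tabular}{@{}llll@{}}
\toprule
work & weights & kernels & finite-$N$ result\\
\midrule
\citet{schweizer2012} & bounded & stable semigroup & upper bound\\
\citet{marion2025,lefay2026} & ESS bounded below & mixing & upper bound\\
\citet{feng2026} & bounded & invariant & upper bound \eqref{eq: known}\\
Theorem~\ref{thm: main} & positive & invariant & matching worst-case bounds\\
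\bottomrule
\end{tabular}}
\caption{Assumptions behind finite-$N$ error bounds for bounded observables.}
\label{tab: related}
\end{table}

\section{Analysis of the worst-case error}
\label{sec: analysis}

\subsection{Matching upper and lower bounds}

\begin{theorem}
\label{thm: main}
There is an absolute constant $c>0$ such that, for every generator and every $N\Ge1$,
\begin{equation*}
	c\,\eps_N\Le\mathcal E_N\Le42\,\eps_N .
\end{equation*}
A single choice of invariant kernels gives the lower bound for all $N$.
\end{theorem}

The theorem holds for each generator separately. An error bound that is valid for all invariant kernels and all $[0,1]$-valued observables can therefore improve on $\eps_N$ by at most a constant factor, even if it uses the full densities and maps. The proof gives $c=10^{-15}$, which we have not tried to optimize. The lower bounds of Section~\ref{sec: diagnostics} do not use this constant.

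Appendix~\ref{app: upper} proves the upper bound. It clips the weight of stage $k$ at $w_k^*(p_{k-1}(a))$, with $a=2\eps_N$. At these levels the masses discarded at the different stages telescope, so no factor of $K$ appears. The clipping belongs to the proof only, and the algorithm is unchanged. Appendix~\ref{app: lower} proves the lower bound. A large variance would not be enough there, since it could come from rare runs. We show instead that a quadratic variation is large with probability at least one half.

\subsection{Attainment with Langevin rejuvenation}

The kernels behind Theorem~\ref{thm: main} are built for the purpose. The same error occurs with MALA \citep{roberts1996} when the flows line up the large weights of successive stages. Fix a schedule $0=t_0<t_1<\dots<t_K=1$ and a frequency $\lambda\Ge1$. On $\mathbb R$, let
\begin{equation}
	U_0(x)=\tfrac12x^2,\qquad U(x)=\tfrac12x^2+\lambda^{24}(1-\cos\lambda x),\qquad
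	\pi_k\propto\exp\bigl(-(1-t_k)U_0-t_kU\bigr),
	\label{eq: rastrigin}
\end{equation}
and let $\Pi_k$ be the distribution function of $\pi_k$. For prescribed laws of positive weights with mean one, the \emph{Rastrigin generator} has the maps
\begin{equation}
	G_k^{-1}=\Pi_k^{-1}\circ L_k\circ\Pi_{k-1}.
	\label{eq: rastrigin-map}
\end{equation}
Here $\nu_k$ has distribution function $L_k^{-1}\circ\Pi_k$. Hence $w_k\circ G_k^{-1}=w_k^*\circ\Pi_{k-1}$, and the weights have the prescribed laws. The maps are smooth diffeomorphisms when the $w_k^*$ are smooth.

\begin{theorem}
\label{thm: mala}
Fix the weight laws, the schedule, and integers $N,J\Ge1$. Rejuvenate the Rastrigin generator by $J$ MALA steps per stage, with arbitrary deterministic step sizes that may depend on $\lambda$. As $\lambda\to\infty$, the vector $(\Pi_K(X_K^i))_{i\Le N}$ converges in law to the output of the rank system. For all sufficiently large $\lambda$ and all step sizes, the indicator of some half-line has mean absolute error at least $c\,\eps_N$.
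\end{theorem}

Appendix~\ref{app: mala} contains the proof.

\subsection{The optimal propagation factor}
\label{subsec: factor}

By \eqref{eq: level}, $\sqrt N\eps_N$ increases as $N\to\infty$ to
\begin{equation}
	F_\star:=\biggl(\int_0^1H(u)\D u\biggr)^{1/2}=\biggl(\sum_{k=0}^K\int_0^1\Phi_k'(p)^2\D p\biggr)^{1/2}\in[1,\infty].
	\label{eq: F-star}
\end{equation}

\begin{theorem}
\label{thm: factor}
For every generator, all invariant kernels, every bounded $\varphi$ and every $N\Ge1$,
\begin{equation*}
	\bigl\|\pi_K^N\av\varphi-\pi_K\av\varphi\bigr\|_2\Le13\,\osc(\varphi)\,\frac{F_\star}{\sqrt N}.
\end{equation*}
For no generator can $13F_\star$ be replaced in this statement by a number smaller than $cF_\star$. Moreover,
\begin{equation}
	F^2\Le F_\star^2\Le\sum_{k=0}^K\prod_{j=k+1}^K\|w_j\|_\infty\Le F_\Sigma .
	\label{eq: factor-order}
\end{equation}
\end{theorem}

Two families of weights show how far apart these factors can be.

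\paragraph{Lognormal weights.}
Suppose that $\log w_k$ is Gaussian under $\nu_k$ with variance $s_k^2>0$. Then $F_\Sigma=\infty$ and $L_k(p)=\mathsf N(\mathsf N^{-1}(p)+s_k)$, where $\mathsf N$ is the standard normal distribution function. The shifts add under composition, so
\begin{equation*}
	F^2=\exp\biggl(\sum_{k=1}^Ks_k^2\biggr),\qquad
	F_\star^2=\sum_{k=0}^K\exp\biggl(\Bigl(\sum_{j>k}s_j\Bigr)^2\biggr).
\end{equation*}
Thus $F$ adds the variances of the log-weights, while the worst case adds their standard deviations. For scale, one clock-model run of \citet{feng2026} has stage ESS values $0.937$, $0.553$, $0.554$, $0.456$ and $0.662$. Lognormal weights with these values would have $F\approx3.4$ and $F_\star\approx270$.

\paragraph{Power-law weights.}
If $L_k(p)=p^{2/3}$, every stage has ESS $3/4$. With only two stages, $\Phi_0(p)=p^{4/9}$ and $F_\star=\infty$, although $F=4/3$. By \eqref{eq: missing}, the rank system has error at least $\frac12(2N)^{-4/9}$ on some interval, for every $N$.

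\section{Accuracy under per-stage diagnostics}
\label{sec: diagnostics}

We now suppose that only a diagnostic of the weights is known. Each diagnostic has its exact population value. The failures below are therefore different from the fake ESS of \citet{feng2026}, in which a sample misreports the weights.

In this section, a \emph{MALA example} is a Rastrigin generator with smooth maps, rejuvenated by $J$ MALA steps per stage. The schedule and $J$ may be prescribed freely, and the conclusion holds for all deterministic step sizes. The example may depend on $N$. The proofs are in Appendix~\ref{app: diagnostics}.

\subsection{The ESS gate}

\begin{theorem}
\label{thm: gate}
Let $K,N\Ge1$ and $0<\tau\Le\frac12$, and put
\begin{equation*}
	r:=\min\Bigl\{1,\ \tau^{-1}(\tau/N)^{2^{-K}}\Bigr\}.
\end{equation*}
Every generator with $\ESS(w_k)\Ge\tau$ at all stages has $\mathcal E_N\Le73\,r$. Some MALA example with $\ESS(w_k)\Ge\tau$ at all stages has mean absolute error at least $r/5$ on a half-line.
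\end{theorem}

Each additional stage halves the exponent of $N$. The reason is that the gate lets one stage raise the mass of a set from $p$ to order $\sqrt p$. At $\tau=0.4$, five stages can take a set through the masses
\begin{equation*}
	8.1\times10^{-16}\ \to\ 3.5\times10^{-8}\ \to\ \tfrac1{4374}\ \to\ \tfrac1{54}\ \to\ \tfrac16\ \to\ \tfrac12 ,
\end{equation*}
where each mass is $\frac23$ times the square of the next. A run with $10^{13}$ particles then misses half of the target with probability above $0.99$.

\subsection{The product of the stage ESS values}

At a fixed gate, $F$ may grow exponentially in $K$. Keeping the whole product near one does not remove the double exponential.

\begin{theorem}
\label{thm: F}
For all $K,N\Ge1$ there is a MALA example with $F\Le e^{11/K}$ in which a half-line of target mass $\frac12$ contains no output particle with probability at least $1-N\,2^{-2^{K/2}}$.
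\end{theorem}

In particular, for every $\eta>0$, no bound that depends only on $N$ and tends to zero holds for all generators with $F\Le1+\eta$.

\subsection{The KLXX loss}

Let $z_k=\log w_k$, and let $\X_\omega=\E_{y,y'\sim\omega}|z_k(y)-z_k(y')|$ be the log-ratio variation under a distribution $\omega$. The KLXX loss of stage $k$ is $\KL(\pi_k\|\nu_k)+\X_{\pi_k}+\X_{(\hat\pi_k+\nu_k)/2}$, where $\hat\pi_k$ is produced by a search for modes \citep{feng2026}. We write $\mathcal L_k$ for its value when the search returns exact target samples, $\hat\pi_k=\pi_k$. Let $\log^{(K)}$ denote the $K$-fold iterated logarithm.

\begin{theorem}
\label{thm: loss}
Fix $K\Ge1$ and $\delta>0$, and let $N$ be sufficiently large in terms of $K$ and $\delta$. Every generator with $\KL(\pi_k\|\nu_k)\Le\delta$ at all stages, and hence every generator with $\mathcal L_k\Le\delta$ at all stages, has
\begin{equation*}
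	\mathcal E_N\Le\frac{85\,(\delta+\log2)}{\log^{(K)}N}.
\end{equation*}
Some MALA example with $\mathcal L_k\Le\delta$ at all stages has mean absolute error at least $\delta/(11\log^{(K)}N)$ on a half-line.
\end{theorem}

To guarantee a small error $\eps$ from this information alone, the sample size must be a tower of $K$ exponentials with a multiple of $1/\eps$ at the top.

\begin{remark}
The maps in these examples are constructed, and we do not claim that training produces them. The examples limit what can be deduced from the diagnostics. They do not contradict the experiments of \citet{feng2026}, which compare observables with independent references. Also, $\eps_N$ and $F_\star$ are population quantities. They can be estimated by sorting the weights of a run, but such an estimate cannot see mass that the run has missed, and it is not a certified bound.
\end{remark}

\section{Conclusions}
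\label{sec: conclusions}

When only invariance is assumed of the rejuvenation kernels, the worst-case error of a staged Boltzmann generator with fixed maps is determined, up to absolute constants, by the composed Lorenz curves of its stage weights. This removes the bounded-weight hypothesis from \eqref{eq: known} and replaces $F_\Sigma$ by an optimal factor that is at most its square root. It also shows why a product of per-stage diagnostics can be far too optimistic: successive stages may magnify the same rare set. A better guarantee for general bounded observables has to use more about the kernels than their invariance. Our results do not cover other resampling rules, or maps trained on the particles that they later transport.

\subsection*{Declaration of AI use}
This manuscript and its proofs were written by Claude (Anthropic). No simulations were run.

\appendix

\section{Proof of the upper bound}
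\label{app: upper}

This appendix proves the upper bound of Theorem~\ref{thm: main}. The invariant kernels are arbitrary and fixed. The argument does not use the structure of $\mathbb R^d$, so it covers the rank system too.

\subsection{Notations and the unnormalized measure}

Let $\mathcal F_k$ be generated by all draws up to the end of stage $k$, including the choices of parents, and let $\mathcal F_{-1}$ be trivial. Define
\begin{equation*}
	R_kf:=(w_k\,Q_kf)\circ G_k^{-1},\qquad R_{k,n}:=R_{k+1}\cdots R_n,\qquad
	Z_k:=\prod_{j=1}^k\frac1N\sum_{i=1}^NW_j^i,\qquad\gamma_k:=Z_k\pi_k^N,
\end{equation*}
with $R_{n,n}$ the identity and $Z_0=1$. Invariance gives $\pi_{k-1}R_k=\pi_k$. The normalizer $Z_k=\gamma_{k-1}\av{R_k1}$ is positive and $\mathcal F_{k-1}$-measurable. Given $\mathcal F_{k-1}$, the particles $X_k^i$ are independent with law $\gamma_{k-1}R_k/Z_k$. Hence
\begin{equation}
	\E[\gamma_k\mid\mathcal F_{k-1}]=\gamma_{k-1}R_k,\qquad\E\gamma_k=\pi_k .
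	\label{eq: unbiased}
\end{equation}
In particular, the stage-$k$ particles almost surely avoid any fixed $\pi_k$-null set.

The first lemma bounds a truncated second moment in a way that does not depend on the kernels.

\begin{lemma}
\label{lem: moment}
Let $0\Le k\Le n\Le K$ and $\ell>0$. If $0\Le g\Le\min\{\ell,R_{k,n}1\}$, then
$\pi_k\av{g^2}\Le\int_0^1\min\{H_k(u),2\ell\}\D u$.
\end{lemma}

\begin{proof}
If a measure $\mu\Le\pi_{j-1}$ has mass at most $p$, then $\mu R_j\Le\pi_j$, and by \eqref{eq: lorenz} the mass of $\mu R_j$ is at most $L_j(p)$. We iterate this from the restriction of $\pi_k$ to a set $A$, and use $L_j(p)\Ge p$ for $j>n$. The result is $\pi_k\av{\one_AR_{k,n}1}\Le\Phi_k(\pi_k(A))$. For $x\Ge0$ and $A=\{g>x\}$, this gives
\begin{equation*}
	\pi_k\av{(g-x)_+}\Le\Phi_k(\pi_k(A))-x\,\pi_k(A)\Le\int_0^1\bigl(\Phi_k'(p)-x\bigr)_+\D p=\int_0^1\Bigl(1-\frac{x}{H_k(u)}\Bigr)_+\D u,
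\end{equation*}
where we substituted $u=\Phi_k(p)$. Now integrate over $x\in(0,\ell)$. We have $g^2=2\int_0^\ell(g-x)_+\D x$, and $2\int_0^\ell(1-x/h)_+\D x\Le\min\{h,2\ell\}$ for every $h>0$.
\end{proof}

\subsection{Clipping the stage weights}

\begin{lemma}
\label{lem: clip}
Let $0<a\Le\frac15$ satisfy $H(a)\Le N/10$, and put $V:=4aH(a)+I(a)$. For $n\Le K$ and $0\Le f\Le1$, the error $\Delta:=\gamma_n\av f-\pi_n\av f$ satisfies
\begin{equation}
	\E|\Delta|\Le\frac92a+4\sqrt{\frac VN},\qquad
	\E\min\{1,\Delta^2\}\Le\frac{21}4a+\frac{8V}N .
	\label{eq: clip}
\end{equation}
\end{lemma}

\begin{proof}
Write $p_k=p_k(a)$ and $h_k=H_k(a)$. Then $h_k\Ge\frac45$ and $h_kp_k\Le a$ by \eqref{eq: H-bounds}. Define the clipping level, the clipped weight and the clipped operator by
\begin{equation*}
	\ell_k:=w_k^*(p_{k-1})=h_{k-1}/h_k,\qquad v_k:=\min\{w_k,\ell_k\},\qquad S_kf:=(v_k\,Q_kf)\circ G_k^{-1},
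\end{equation*}
and let $S_{k,n}=S_{k+1}\cdots S_n$. Then
\begin{equation}
	\nu_k\av{w_k-v_k}=\int_0^{p_{k-1}}(w_k^*-\ell_k)\D p=p_k-\ell_kp_{k-1},\qquad S_{k,n}1\Le\frac{h_k}{h_n}\Le2h_k .
	\label{eq: clip-basic}
\end{equation}

Attach a mark $q_k^i\in[0,1]$ to each particle. Source particles have mark $1$, and a child of $X_{k-1}^j$ has mark $q_{k-1}^jv_k(Y_k^j)/w_k(Y_k^j)$. Split $\gamma_k$ into a retained part and a discarded part,
\begin{equation*}
	\eta_k:=\frac{Z_k}N\sum_{i=1}^Nq_k^i\delta_{X_k^i},\qquad\beta_k:=\gamma_k-\eta_k\Ge0 .
\end{equation*}
Given $\mathcal F_{k-1}$, the pairs $(X_k^i,q_k^i)$ are independent and identically distributed, and $\E[\eta_k\mid\mathcal F_{k-1}]=\eta_{k-1}S_k$.

\emph{Step 1: the discarded mass.} Put $B_k:=\E[\beta_k\av1\mid\mathcal F_{k-1}]$. Then $B_0=0$ and, for $k\Ge1$,
\begin{equation}
	B_k=Z_k-\eta_{k-1}\av{S_k1}=\gamma_{k-1}\av{R_k1-S_k1}+\beta_{k-1}\av{S_k1}.
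	\label{eq: B}
\end{equation}
Let $T$ be the first $k$ with $B_k>1$, and $T=\infty$ if there is none. Note that $\{T>k\}\in\mathcal F_{k-1}$. The first term on the right of \eqref{eq: B} is nonnegative with mean $p_k-\ell_kp_{k-1}$. The second is at most $\ell_k\beta_{k-1}\av1$. Since $h_k\ell_k=h_{k-1}$, every event $A\in\mathcal F_{k-2}$ satisfies
\begin{equation*}
	\E\bigl[\one_A(h_kB_k-h_{k-1}B_{k-1})\bigr]\Le h_kp_k-h_{k-1}p_{k-1}.
\end{equation*}
Sum over $1\Le k\Le n$. With $A$ the whole space, this gives $\E B_n\Le p_n\Le a$. With $A=\{T>k-1\}$, it gives $\E[h_{T\wedge n}B_{T\wedge n}]\Le h_np_n\Le a$. Therefore
\begin{equation}
	\E\beta_n\av1\Le a,\qquad\Prob(T\Le n)\Le\tfrac54a .
	\label{eq: discarded}
\end{equation}

\emph{Step 2: the retained mass.} For $0\Le k\Le n$ let $M_k^{n,f}:=\eta_k\av{S_{k,n}f}$, and let $M_{-1}^{n,f}:=\E\eta_n\av f\in[0,1]$. This is a martingale in $k$, and so is
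\begin{equation*}
	\tilde M_k^{n,f}:=\sum_{j=0}^k\one_{\{T>j\}}\bigl(M_j^{n,f}-M_{j-1}^{n,f}\bigr).
\end{equation*}
On $\{T>k\}$ we have $\tilde M_k^{n,f}=M_k^{n,f}-M_{-1}^{n,f}$. Let $\sigma^2$ be the supremum of $\E[(\tilde M_n^{n,f})^2]$ over $n\Le K$ and $0\Le f\Le1$. It is finite, because on $\{T>k\}$ equation \eqref{eq: B} gives $\eta_k\av1\Le Z_k\Le1+\ell_k\eta_{k-1}\av1$.

Put $g_k:=(S_{k,n}1)^2$. Conditional independence and $(q_k^i)^2\Le q_k^i$ give, for $k\Ge1$,
\begin{equation*}
	\operatorname{Var}\bigl(M_k^{n,f}\mid\mathcal F_{k-1}\bigr)\Le\frac{Z_k}N\,\eta_{k-1}\av{S_kg_k}.
\end{equation*}
Write $D:=\tilde M_{k-1}^{k,1}$ and $D':=\tilde M_{k-1}^{n,1}$. Both have second moment at most $\sigma^2$. On $\{T>k\}$, equations \eqref{eq: B} and \eqref{eq: clip-basic} give
\begin{equation*}
	Z_k\Le1+M_{k-1}^{k,1}\Le3+(D-1)_+,\qquad
	\eta_{k-1}\av{S_kg_k}\Le2h_kM_{k-1}^{n,1}\Le2h_k(1+|D'|).
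\end{equation*}
Since $(D-1)_+\Le\min\{D^2/4,|D|\}$, we have $\E[(D-1)_+(1+|D'|)]\Le\frac54\sigma^2$. Also $\E\eta_{k-1}\av{S_kg_k}=\E\eta_k\av{g_k}\Le\pi_k\av{g_k}$. It follows that
\begin{equation*}
	\E\bigl[\one_{\{T>k\}}(M_k^{n,f}-M_{k-1}^{n,f})^2\bigr]\Le\frac1N\Bigl(3\pi_k\av{g_k}+\frac52h_k\sigma^2\Bigr).
\end{equation*}
This holds at $k=0$ as well, where the left side is at most $\pi_0\av{g_0}/N$. Lemma~\ref{lem: moment}, with $g=S_{k,n}1$ and $\ell=2h_k$, gives $\pi_k\av{g_k}\Le4ah_k+\int_a^1H_k$. We sum over $k$ and take the supremum over $n$ and $f$:
\begin{equation*}
	\sigma^2\Le\frac{3V}N+\frac{5H(a)}{2N}\sigma^2\Le\frac{3V}N+\frac{\sigma^2}4 .
\end{equation*}
Thus $\sigma^2\Le4V/N$.

\emph{Step 3: the two bounds.} On $\{T>n\}$,
\begin{equation*}
	\Delta=\tilde M_n^{n,f}+\bigl(\beta_n\av f-\E\beta_n\av f\bigr).
\end{equation*}
Since $\Delta\Ge-1$ always, \eqref{eq: discarded} gives $(-\Delta)_+\Le\one_{\{T\Le n\}}+|\tilde M_n^{n,f}|+a$. As $\E\Delta=0$, we get $\E|\Delta|=2\E(-\Delta)_+\Le\frac92a+2\sigma$, which is the first bound. For the second, use $\min\{1,(x+y)^2\}\Le2x^2+2|y|$ and $\E|\beta_n\av f-\E\beta_n\av f|\Le2a$. They give $\E\min\{1,\Delta^2\}\Le\frac54a+2\sigma^2+4a$.
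\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm: main}}

Write $\eps=\eps_N$. If $\eps\Le\frac1{10}$, take $a=2\eps$. Monotonicity gives $\eps H(a)\Le I(\eps)-I(a)$. Hence $H(a)\Le N\eps\Le N/10$ and $V\Le8I(\eps)=8N\eps^2$. Lemma~\ref{lem: clip} then yields
\begin{equation}
	\E\bigl|\gamma_n\av f-\pi_n\av f\bigr|\Le21\,\eps_N\qquad(n\Le K,\ 0\Le f\Le1).
	\label{eq: unnormalized}
\end{equation}
If $\eps>\frac1{10}$, then \eqref{eq: unnormalized} holds because its left side is at most $2$.

For $0\Le\varphi\Le1$, put $\Delta_1=(\gamma_K-\pi_K)\av\varphi$ and $\Delta_2=(\gamma_K-\pi_K)\av{1-\varphi}$. Expanding with $\gamma_K=Z_K\pi_K^N$ shows that
\begin{equation}
	\pi_K^N\av\varphi-\pi_K\av\varphi=\bigl(1-\pi_K^N\av\varphi\bigr)\Delta_1-\pi_K^N\av\varphi\,\Delta_2 .
	\label{eq: normalize}
\end{equation}
The absolute error is therefore at most $\max\{|\Delta_1|,|\Delta_2|\}$, and \eqref{eq: unnormalized} gives $\mathcal E_N\Le42\eps_N$. \qed

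\section{Proof of the lower bound}
\label{app: lower}

We first bound the error of the rank system from below, and then reproduce that system inside any generator.

\subsection{The rank system}

\begin{lemma}
\label{lem: rank}
In the rank system, for all weight laws and every $N\Ge1$,
\begin{equation*}
	e:=\sup_{0<s<1}\E\bigl|\pi_K^N(0,s)-s\bigr|\Ge2\times10^{-15}\,\eps_N .
\end{equation*}
\end{lemma}

We use the weak-type inequality of \citet[Theorem~3.1]{burkholder1973}: if $d_1,\dots,d_m$ are integrable martingale differences, then for every $x>0$,
\begin{equation}
	x\,\Prob\Bigl(\sum\nolimits_jd_j^2>x^2\Bigr)\Le3\,\E\Bigl|\sum\nolimits_jd_j\Bigr| .
	\label{eq: burkholder}
\end{equation}
We also use the elementary inequality
\begin{equation}
	(1-xy)_+\Le(1-x)_++(1-y)_+\qquad(x,y\Ge0).
	\label{eq: product}
\end{equation}
The second case of the proof adapts the extinction bounds for branching processes in a varying environment \citep{agresti1975}.

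\begin{proof}
Give the particle $X_k^i$ the label $u_k^i:=\Phi_k(X_k^i)$. A child has the label of its parent, and at stage $K$ the label is the position. By \eqref{eq: profile}, $R_{k,K}f(X_k^i)=H_k(u_k^i)f(u_k^i)$. Define the random measure $\mu_k$ by
\begin{equation*}
	\mu_k\av f:=\gamma_k\av{R_{k,K}f}=\frac{Z_k}N\sum_{i=1}^NH_k(u_k^i)f(u_k^i),
\end{equation*}
and let $\mu_{-1}$ be Lebesgue measure on $(0,1)$. By \eqref{eq: unbiased}, $\mu_k\av f$ is a martingale for every bounded $f$, and $\mu_K=\gamma_K$. Put $b:=10^{-6}$ and $\eps:=\eps_N$.

\medskip
\emph{Case 1: $\eps\Le b$.} Let $\delta:=\sup_{s\Le b}\E|\gamma_K(0,s)-s|$. We claim that
\begin{equation}
	\delta\Ge\sqrt b\,\eps/12 .
	\label{eq: delta}
\end{equation}
To prove this we may assume $\delta\Le\eps/8$. Define
\begin{equation*}
	f_k(u):=H_k(\max\{u,\eps\})\one_{\{u<b\}},\qquad I_k:=\int_0^1f_k(u)\D u .
\end{equation*}
Then $I_k\Ge\eps H_k(\eps)$. Since $H$ is nonincreasing, also $\sum_kI_k\Ge b\,I(\eps)=bN\eps^2$.

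The function $f_k$ is nonincreasing, is bounded by $H_k(\eps)$, and vanishes on $[b,1)$. It is therefore a mixture of indicators of intervals $(0,s)$ with $s\Le b$, of total weight $H_k(\eps)$. By the martingale property, $\E|\mu_k(0,s)-s|\Le\delta$ for these intervals. Hence
\begin{equation*}
	\E\bigl(I_k-\mu_k\av{f_k}\bigr)_+=\tfrac12\E\bigl|\mu_k\av{f_k}-I_k\bigr|\Le\tfrac12H_k(\eps)\delta\Le I_k/16 .
\end{equation*}
By \eqref{eq: unnormalized} with $f=1$, $\E(1-Z_k)_+\Le21\eps\Le\frac1{16}$. Then \eqref{eq: product} gives $\E(I_k-Z_k\mu_k\av{f_k})_+\Le I_k/8$. By Markov's inequality, with probability at least $\frac34$,
\begin{equation}
	\sum_{k=0}^KZ_k\mu_k\av{f_k}\Ge\frac12\sum_{k=0}^KI_k\Ge\frac12bN\eps^2 .
	\label{eq: qv}
\end{equation}

Let $m_k:=\mu_k(0,b)$. By Doob's inequality, $\max_km_k\Le4b$ with probability at least $\frac34$. Put
\begin{equation*}
	x_{k,i}:=Z_kH_k(u_k^i)\one_{\{u_k^i<b\}},\qquad d_{k,i}:=(x_{k,i}-m_{k-1})/N .
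\end{equation*}
When the particles are revealed one at a time, the $d_{k,i}$ are martingale differences with sum $m_K-b$. The average of $x_{k,i}$ over $i$ is $m_k$, so
\begin{equation*}
	N\sum_id_{k,i}^2\Ge\frac1N\sum_ix_{k,i}^2-m_k^2\Ge Z_k\mu_k\av{f_k}-m_k^2 .
\end{equation*}
By \eqref{eq: H-bounds}, $N\eps^2=I(\eps)\Ge(K+1)(1-\eps)^2/2\Ge(K+1)/3$. With probability at least $\frac12$, both \eqref{eq: qv} and $\max_km_k\Le4b$ hold, and then
\begin{equation*}
	\sum_{k,i}d_{k,i}^2\Ge\Bigl(\frac b2-48b^2\Bigr)\eps^2>\frac{b\eps^2}4 .
\end{equation*}
Inequality \eqref{eq: burkholder} at $x=\sqrt b\,\eps/2$ now gives \eqref{eq: delta}.

It remains to normalize. For $s\Le b$, unbiasedness, \eqref{eq: product} and \eqref{eq: unnormalized} give
\begin{equation*}
	\E|\gamma_K(0,s)-s|=2\E\bigl(s-Z_K\pi_K^N(0,s)\bigr)_+\Le2e+2s\,\E(1-Z_K)_+\Le2e+21b\eps .
\end{equation*}
So $2e\Ge(\sqrt b/12-21b)\eps$, and $e\Ge3\times10^{-5}\eps$.

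\medskip
\emph{Case 2: $\eps>b$.} Put $s:=b^2/200$. We show that, with probability at least $\frac12$, no output particle lies in $(0,s)$. This gives $e\Ge s/2$, which is enough because $\eps<1$.

Let $n\Ge0$ be the least index for which the system made of the first $n$ stages has error level above $b$. Since $L_k(p)\Ge p$, once $(0,s)$ is empty it stays empty. We may therefore work with these $n$ stages only, and from now on $H_k$, $H$, the labels and $\mu_k$ refer to them. By \eqref{eq: level}, $H(s)\Ge I(b)\Ge Nb^2$. If $n=0$, then $H=1$, so $Ns\Le\frac1{200}$ and the claim follows from a union bound. Assume $n\Ge1$.

For $0\Le k<n$ define
\begin{equation*}
	m_k:=\mu_k(0,s),\qquad\kappa_k:=\frac{Z_kH_k(s)}N,\qquad y_k:=\frac{m_{k-1}}{N\kappa_k},
\end{equation*}
with $m_{-1}=s$. Both $\kappa_k$ and $y_k$ are $\mathcal F_{k-1}$-measurable. Given $\mathcal F_{k-1}$, $m_k$ is a sum of $N$ independent copies of a variable $\xi$ that has mean $m_{k-1}/N$ and takes values in $\{0\}\cup[\kappa_k,\infty)$.

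Let $\theta\Ge0$, and read $e^{-m/\theta}$ as $\one_{\{m=0\}}$ when $\theta=0$. Put $x:=1-e^{-\kappa_k/\theta}$. Concavity gives $1-e^{-\xi/\theta}\Le x\xi/\kappa_k$. The inequality $1/(1-e^{-z})\Ge1/z+\frac12$ gives $1/x\Ge\theta/\kappa_k+\frac12$. On $\{y_k\Le\frac14\}$ we obtain
\begin{equation}
	\E\bigl[e^{-m_k/\theta}\mid\mathcal F_{k-1}\bigr]\Ge(1-y_kx)^N\Ge\exp\Bigl(-\frac{m_{k-1}}{\kappa_k(1/x-y_k)}\Bigr)\Ge\exp\Bigl(-\frac{m_{k-1}}{\theta+\kappa_k/4}\Bigr).
	\label{eq: laplace}
\end{equation}
Define the predictable sequence
\begin{equation*}
	\theta_{-1}:=\frac{b^2}{48},\qquad\theta_k:=\Bigl(\theta_{k-1}-\frac{\kappa_k}4\one_{\{y_k\Le1/4\}}\Bigr)_+ .
\end{equation*}
Then $e^{-m_k/\theta_k}$ is a submartingale, by \eqref{eq: laplace} on $\{y_k\Le\frac14\}$ and by Jensen's inequality on the complement. Consequently
\begin{equation}
	\Prob(m_{n-1}>0,\ \theta_{n-1}=0)\Le1-e^{-s/\theta_{-1}}\Le0.24 .
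	\label{eq: survival}
\end{equation}

We finish by showing that $\theta_{n-1}=0$ with high probability. We have $H_k(s)\Ge\frac12$ and $H_n=1$, so $\sum_{k<n}H_k(s)\Ge H(s)/3\Ge Nb^2/3$. For $k<n$, the minimality of $n$ and \eqref{eq: unnormalized} give $\Prob(Z_k<\frac12)\Le2\E(1-Z_k)_+\Le21b$. By Markov's inequality, outside an event of probability $42b$,
\begin{equation*}
	\sum_{k<n}H_k(s)\one_{\{Z_k\Ge1/2\}}\Ge Nb^2/6 .
\end{equation*}
By Doob's inequality, $\max_km_k\Le\frac1{16}$ outside an event of probability $16s$. When both hold, $Z_k\Ge\frac12$ implies $y_k\Le\frac14$. Then $\sum_{k<n}\kappa_k\one_{\{y_k\Le1/4\}}\Ge b^2/12=4\theta_{-1}$, so $\theta_{n-1}=0$. Together with \eqref{eq: survival}, this gives $\Prob(m_{n-1}>0)\Le0.24+42b+16s<\frac12$. On $\{m_{n-1}=0\}$ no particle has a label below $s$, so $(0,s)$ is empty at stage $n$.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm: main}}

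The theorem of \citet{ryff1970} states that an integrable function on a nonatomic probability space equals, almost everywhere, its nonincreasing rearrangement composed with a measure-preserving map to $(0,1)$. Apply it to $w_k$ under $\nu_k$. We obtain a map $\tilde\rho_k:\mathbb R^d\to(0,1)$ that is uniformly distributed under $\nu_k$ and satisfies $w_k=w_k^*\circ\tilde\rho_k$. Under $\pi_k$ it has density $w_k^*$, so $L_k\circ\tilde\rho_k$ is uniform under $\pi_k$. Put
\begin{equation*}
	\rho_k:=\tilde\rho_{k+1}\circ G_{k+1}^{-1}\quad(k<K),\qquad\rho_K:=L_K\circ\tilde\rho_K .
\end{equation*}
Each $\rho_k$ is uniform under $\pi_k$. Let $Q_k(y,\cdot)$ be the regular conditional distribution of $\pi_k$ given $\rho_k=L_k(\tilde\rho_k(y))$. This kernel leaves $\pi_k$ invariant, because $L_k\circ\tilde\rho_k$ and $\rho_k$ have the same law under $\pi_k$. It does not depend on $N$.

With these kernels, a particle with $\rho_{k-1}(X_{k-1}^i)=p$ almost surely has weight $w_k^*(p)$, and its children have $\rho_k=L_k(p)$. The numbers $\rho_k(X_k^i)$ therefore form the rank system. Lemma~\ref{lem: rank}, applied to the observables $\one_{\{\rho_K<s\}}$, gives $\mathcal E_N\Ge c\,\eps_N$ with $c=10^{-15}$. \qed

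\section{Proof of attainment with Langevin rejuvenation}
\label{app: mala}

This appendix proves Theorem~\ref{thm: mala}. Fix any choice of step sizes for each $\lambda$. All limits are as $\lambda\to\infty$.

\begin{lemma}
\label{lem: frozen}
Let $k\Ge1$ and $X\sim\pi_k$, with $\pi_k$ as in \eqref{eq: rastrigin}. Let $X'$ be the result of $J$ MALA steps for $\pi_k$ started at $X$. Then $\Pi_k(X')-\Pi_k(X)\to0$ in probability.
\end{lemma}

\begin{proof}
The unnormalized density of $\pi_k$ is $e^{-x^2/2}$ times the periodic factor $\exp(-t_k\lambda^{24}(1-\cos\lambda x))$. The periodic factor has the same integral over every period, and the periods shrink to zero. Bounding $e^{-x^2/2}$ by its infimum and supremum on each period, and comparing Riemann sums, shows that $\pi_k$ converges weakly to $\mathcal N(0,1)$. Hence $\Pi_k\to\mathsf N$ uniformly, and it suffices to prove $X'-X\to0$ in probability. By stationarity and the triangle inequality we may take $J=1$.

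Let $A:=\{x:|x|\Le\lambda,\ 1-\cos\lambda x\Le\lambda^{-22}\}$. Integrating over $|x|\Le\lambda^{-13}$ shows that the normalizer of $\pi_k$ is at least $\lambda^{-13}$ for large $\lambda$. Where $1-\cos\lambda x>\lambda^{-22}$, the periodic factor is at most $e^{-t_k\lambda^2}$. Together with the weak convergence, this gives $\pi_k(A)\to1$. The set $A$ consists of $O(\lambda^2)$ intervals of length $O(\lambda^{-12})$, so its Lebesgue measure is $O(\lambda^{-10})$. On $A$ we have $|\sin\lambda x|\Le\sqrt2\lambda^{-11}$, and hence $|(\log\pi_k)'|\Le3\lambda^{14}$.

At step size $h$, MALA proposes $\tilde X=X+h(\log\pi_k)'(X)+\sqrt{2h}\,\zeta$ with $\zeta\sim\mathcal N(0,1)$, and $X'$ is either $X$ or $\tilde X$. If $h\Le\lambda^{-18}$, then $|X'-X|\Le3\lambda^{-4}+\sqrt2\lambda^{-9}|\zeta|$ on $\{X\in A\}$. If $h>\lambda^{-18}$, the proposal density is at most $\lambda^9$. Since $X'\sim\pi_k$, in that case
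\begin{equation*}
	\Prob(X'\ne X)\Le\Prob(X'\notin A)+\Prob(\tilde X\in A)\Le1-\pi_k(A)+O(\lambda^{-1}).
\end{equation*}
In both cases $X'-X\to0$ in probability, uniformly in $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: mala}]
Call $\Pi_k(X_k^i)$ the rank of a particle. By \eqref{eq: rastrigin-map}, the ranks evolve like the rank system, apart from the MALA steps. Couple the two systems by using the same initial ranks, and the same uniform variables to select the parents by inversion. We show by induction on $k$ that the stage-$k$ ranks converge in probability to the stage-$k$ particles of the rank system.

Assume this at stage $k-1$. The monotone function $w_k^*$ has countably many discontinuities, and the particles of the rank system almost surely avoid them. So the weights converge in probability, as does $Z_k$, whose limit is positive. The selected parents then agree in the two systems with probability tending to one. Since $L_k$ is continuous, the ranks after resampling converge.

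It remains to control the MALA steps. Let $\hat X$ be one resampled particle before rejuvenation. Equation \eqref{eq: unbiased}, with the identity in place of $Q_k$, gives $\E[Z_kg(\hat X)]=\pi_k\av g$ for $g\Ge0$. For $\eta,\kappa>0$, the probability that rejuvenation moves the rank of $\hat X$ by more than $\eta$ is therefore at most
\begin{equation*}
	\Prob(Z_k<\kappa)+\kappa^{-1}\,\Prob\bigl(|\Pi_k(X')-\Pi_k(X)|>\eta\bigr),
\end{equation*}
with $X$ and $X'$ as in Lemma~\ref{lem: frozen}. Letting $\lambda\to\infty$ and then $\kappa\to0$ completes the induction.

The output of the rank system almost surely avoids any fixed $s$. So the fraction of output particles in the half-line $\{\Pi_K<s\}$, which has target mass $s$, converges in law to the fraction of the rank system in $(0,s)$. Its mean absolute error and its probability of being zero converge too. The convergence is uniform in the step sizes, since these were chosen arbitrarily for each $\lambda$. Lemma~\ref{lem: rank} gives the last assertion with $c=10^{-15}$.
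\end{proof}

\section{Proof of the propagation factor and diagnostic bounds}
\label{app: diagnostics}

\subsection{Proof of Theorem~\ref{thm: factor}}

For the upper bound we may assume $0\Le\varphi\Le1$ and $\osc(\varphi)=1$. Put $a:=10F_\star^2/N$. If $a>\frac15$, then $13F_\star/\sqrt N>1$ and there is nothing to prove. Otherwise $aH(a)\Le\int_0^aH$ gives $H(a)\Le N/10$ and $V\Le4F_\star^2$. By \eqref{eq: normalize}, the squared error is at most $\min\{1,\Delta_1^2\}+\min\{1,\Delta_2^2\}$. By \eqref{eq: clip}, its mean is at most $2(52.5+32)F_\star^2/N=169F_\star^2/N$.

If the bound holds with a number $C$ in place of $13F_\star$, then $c\,\eps_N\Le\mathcal E_N\Le C/\sqrt N$ for all $N$. Letting $N\to\infty$ gives $C\Ge cF_\star$.

The last two inequalities of \eqref{eq: factor-order} follow from \eqref{eq: profile} and \eqref{eq: known}. For the first, write $H_{k-1}=(w_k^*\circ p_{k-1})H_k$, a product of two nonincreasing functions. Since $p_{k-1}(u)=L_k^{-1}(p_k(u))\Le L_k^{-1}(u)$, Chebyshev's integral inequality gives
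\begin{equation*}
	\int_0^1H_{k-1}\D u\Ge\int_0^1w_k^*\bigl(L_k^{-1}(u)\bigr)\D u\int_0^1H_k\D u=\frac1{\ESS(w_k)}\int_0^1H_k\D u .
\end{equation*}
Hence $F_\star^2\Ge\int_0^1H_0\D u\Ge F^2$. \qed

\subsection{Two-level weights}

The remaining lower bounds share one construction. Given $0<a_0<a_1<\dots<a_K\Le\frac12$, let $w_k^*$ equal $a_k/a_{k-1}$ on $(0,a_{k-1})$ and $(1-a_k)/(1-a_{k-1})$ on $[a_{k-1},1)$. Then $L_k(a_{k-1})=a_k$, so $p_0(a_K)=a_0$, and
\begin{equation}
	\frac1{\ESS(w_k)}-1=\frac{(a_k-a_{k-1})^2}{a_{k-1}(1-a_{k-1})}<\frac{a_k^2}{a_{k-1}} .
	\label{eq: two-level}
\end{equation}
Extend $w_k^*$ by constants outside $(0,1)$ and convolve it with a narrow symmetric mollifier. The result is smooth and nonincreasing, has the same bounds, and has integral one over $(0,1)$. As the width tends to zero, $L_k$ converges uniformly, and the stage ESS and the loss $\mathcal L_k$ converge by dominated convergence. Theorem~\ref{thm: mala} and \eqref{eq: missing} thus give the following fact.

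\begin{quote}
$(\ast)$ For every $\eta>0$ there is a MALA example whose stage ESS values and losses are within $\eta$ of those of the two-level weights, and in which a half-line of target mass $a_K$ contains no output particle with probability at least $1-Na_0-\eta$.
\end{quote}
If $a_0\Le1/(2N)$, the mean absolute error on that half-line is at least $(\frac12-\eta)a_K$.

\subsection{Proof of Theorem~\ref{thm: gate}}

For the upper bound we may assume $r<1$, so that $(\tau r)^{2^K}=\tau/N$. The Cauchy--Schwarz inequality gives $L_k(p)\Le\sqrt{p/\tau}$, and hence $\tau p_{k-1}(u)\Ge(\tau p_k(u))^2$. With $j=K-k$, inequality \eqref{eq: H-bounds} then gives $H_k(u)\Le(\tau u)^{1-2^j}$. For $j\Ge2$,
\begin{equation*}
	\int_r^1H_k\D u\Le\frac{(\tau r)^{2-2^j}}{\tau(2^j-2)}\Le2^{1-j}\,\frac{(\tau r)^{2-2^K}}\tau=2^{1-j}Nr^2 .
\end{equation*}
For $j=0$ and $j=1$, the integral of $H_k$ over $(0,1)$ is $1$ and $1/\ESS(w_K)$ respectively. Each is at most $1/\tau\Le\tau^{-1}(\tau r)^{2-2^K}=Nr^2$. So $I(r)\Le3Nr^2$. Either $\eps_N\Le r$, or $N\eps_N^2=I(\eps_N)\Le I(r)$. In both cases $\eps_N\Le\sqrt3\,r$, and Theorem~\ref{thm: main} gives $\mathcal E_N\Le73r$.

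For the lower bound take $a_K=r/2$ and $a_{k-1}=2\tau a_k^2$. By \eqref{eq: two-level}, $1/\ESS(w_k)<1+1/(2\tau)\Le1/\tau$. Also $2\tau a_0=(\tau r)^{2^K}\Le\tau/N$, so $a_0\Le1/(2N)$. Apply $(\ast)$ with $\eta$ small. \qed

\subsection{Proof of Theorem~\ref{thm: F}}

Let $m=\lceil K/2\rceil$ and $k_0=K-m+1$, so that $K/2<k_0\Le K$. Put
\begin{equation*}
	a_{k_0+j-1}=\frac{j^2}{2m^2}\quad(1\Le j\Le m),\qquad a_{k-1}=m^2a_k^2\quad(1\Le k\Le k_0).
\end{equation*}
Then $a_K=\frac12$ and $m^2a_0=2^{-2^{k_0}}$, so $a_0<2^{-2^{K/2}}$. The quantity \eqref{eq: two-level} is less than $m^{-2}$ for $k\Le k_0$. For $k=k_0+j$ with $1\Le j<m$, it is at most $(2j+1)^2/(j^2m^2)\Le9m^{-2}$. Therefore
\begin{equation*}
	2\log F<\frac{K+9m}{m^2}\Le\frac{22}K .
\end{equation*}
Apply $(\ast)$ with $\eta$ small. \qed

\subsection{Proof of Theorem~\ref{thm: loss}}

Put $q:=\sqrt{(K+1)/N}<1$ and $a:=\Phi_0(q)\Ge q$. Since $p_k(a)\Ge p_0(a)=q$, inequality \eqref{eq: H-bounds} gives
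\begin{equation*}
	I(a)\Le H(a)\Le(K+1)a/q=Nqa\Le Na^2 .
\end{equation*}
Hence $\eps_N\Le\Phi_0(q)$. Next, Jensen's inequality on $(0,p)$ and on $(p,1)$ gives
\begin{equation*}
	\delta\Ge\KL(\pi_k\|\nu_k)=\int_0^1w_k^*\log w_k^*\D x\Ge L_k(p)\log(1/p)-\log2 .
\end{equation*}
So $L_k(p)\Le(\delta+\log2)/\log(1/p)$. Iterating this $K$ times from $p=q$ gives $\Phi_0(q)\Le(2+o(1))(\delta+\log2)/\log^{(K)}N$ as $N\to\infty$, where the $o(1)$ depends only on $K$ and $\delta$. Theorem~\ref{thm: main} yields the upper bound.

For the lower bound take $a_0=1/(2N)$ and $a_k=\delta/(5\log(1/a_{k-1}))$. As $N\to\infty$, $a_k\sim\delta/(5\log^{(k)}N)$ for $k\Ge1$. So for large $N$ the sequence is increasing and $a_K\Le\frac12$. The log-ratio $z_k$ takes one positive and one negative value, and their difference is
\begin{equation*}
	g_k=\log\frac{a_k(1-a_{k-1})}{a_{k-1}(1-a_k)}<\log\frac1{a_{k-1}} .
\end{equation*}
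The positive value has probability at most $a_k$ under both $\pi_k$ and $(\pi_k+\nu_k)/2$. Hence the KL term is at most $a_kg_k$, and each of the two variations is at most $2a_kg_k$. This gives $\mathcal L_k\Le5a_kg_k<\delta$. For large $N$ we have $a_K/2>\delta/(11\log^{(K)}N)$, and $(\ast)$ with $\eta$ small completes the proof. \qed

\end{document}
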